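# Pairwise Aggregation in Multi-Class Ranking: Consistency and Optimal Transfer Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** A ranking problem with $K$ ordered labels can be handled by learning one scoring function for each pair of consecutive labels and aggregating the results. Clémençon, Robbiano and Vayatis showed that, for three classes and under strict monotonicity and noise conditions, the Kendall median turns AUC-consistency into consistency for the volume under the ROC surface (VUS). We construct an aggregation rule that does so for every $K$ and needs neither condition: it suffices that the class distributions be equivalent and that an optimal ranking exist. We then determine the exact exponent with which AUC deficits transfer to the VUS deficit, as a function of $K$, of the noise exponent and of the overlap between classes. One procedure attains this exponent in all regimes, and no function of the bipartite scores can improve on it. The procedure uses labeled data. We show that rules which ignore labels, such as the Kendall median, are inconsistent in general and have a strictly smaller exponent when likelihood ratios are bounded.

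## 1 Introduction

Relevance grades and disease stages are examples of ordinal labels, and one often wants a single score that sorts new observations according to such a label. Many algorithms are available for two labels. For $K\ge3$ labels it is therefore attractive to run a bipartite algorithm on each pair $(k,k+1)$ and to merge the resulting scoring functions $s_1,\dots,s_{K-1}$. This paper asks how much accuracy must be lost in the merging step.

Binary decompositions of this kind, with summation of the scores, were studied in [FHV09]. The closest theoretical result is the main theorem of Clémençon, Robbiano and Vayatis [CRV13, Theorem 54]: for $K=3$, a Kendall median of AUC-consistent rules is VUS-consistent. It assumes that the class distributions are equivalent, that all likelihood ratios induce exactly the same order, and that a median exists in a class containing an optimal rule. Its proof also uses the noise condition of [CLV08], with exponent $a\in(0,1)$. When likelihood ratios are bounded, their inequalities turn AUC deficits $\varepsilon$ into a VUS deficit of order $\varepsilon^{a/(1+a)}$.

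Later work has dealt with direct optimization of the ROC surface [CR15] and with Bayes rules for weighted pairwise losses [UL15], [LCN+25]. For two classes, [NA13] bounds the squared error of an isotonically calibrated score by the square root of its AUC deficit, which gives an $L_1$ error of order $\varepsilon^{1/4}$. We know of no earlier lower bound for the aggregation step.

Our contribution has two parts. First, we prove consistency for every $K$, with no noise condition, no strictness and no reference class. Second, we find the best exponent $\theta$ such that AUC deficits $\varepsilon$ can be turned into a VUS deficit $O(\varepsilon^\theta)$. Three special cases are listed below.

| Setting | Argument of [CRV13] | Optimal exponent |
|---|---|---|
| Noise condition, bounded ratios | $a/(1+a)$ | $(1+2a)/(2+2a)$ |
| Noise condition only | consistency | $(a/(1+a))^{\lfloor (K-1)/2\rfloor}$ |
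| Bounded ratios only | does not apply | $1/2$ |

Section 2 sets out the assumptions, and Section 3 relates the performance criteria to each other. Section 4 contains the procedure and the main theorem, and Section 5 the lower bounds. Proofs are given in the Appendix.

## 2 Background and preliminaries

### 2.1 Probabilistic setup

Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,K\}$, where $K\ge3$ and each label has positive probability. Let $F_k$ be the law of $X$ given $Y=k$. As in [CRV13, Section 5], the $F_k$ are mutually absolutely continuous throughout. Put $\mu=K^{-1}\sum_kF_k$ and $f_k=dF_k/d\mu$, with $f_k>0$ and $\sum_kf_k=K$ everywhere. Set $\eta=K^{-1}\sum_kkf_k$ and, for $k<K$,
$$\Phi_k=\frac{f_{k+1}}{f_k},\qquad \zeta_k=\frac{\Phi_k}{1+\Phi_k},\qquad \mu_k=\frac{F_k+F_{k+1}}2\le\frac K2\,\mu .$$
Scoring functions are measurable and real-valued. We write $\|\cdot\|_\nu$ for the $L_1(\nu)$ norm and $\nu^2$ for $\nu\otimes\nu$.

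### 2.2 Assumptions and optimality

The first assumption holds if and only if some scoring function is optimal for all bipartite subproblems [CRV13]. It allows one ratio to be flat where another increases.

**Assumption 1.** *For all $k,l,x,x'$: $\ \Phi_k(x)<\Phi_k(x')\Rightarrow\Phi_l(x)\le\Phi_l(x')$.*

With $w_{k,l}(x,x')=f_k(x)f_l(x')-f_l(x)f_k(x')$, we have
$$\eta(x')-\eta(x)=K^{-2}\sum_{k<l}(l-k)\,w_{k,l}(x,x').\tag{1}$$
Under Assumption 1 no two terms of this sum have opposite signs. Hence $\eta(x)\le\eta(x')$ if and only if $\zeta_k(x)\le\zeta_k(x')$ for every $k$.

The next two assumptions are used only for rates. Their parameters are $c\ge1$, $a\in[0,1)$ and $\gamma\in(0,1]$.

**Assumption 2.** (Noise, [CLV08]) *For all $k$ and $x$: $\ \int|\zeta_k-\zeta_k(x)|^{-a}d\mu_k\le c$.*

This is void for $a=0$. By Markov's inequality it implies that, for every interval $J$,
$$\mu_k(\zeta_k\in J)\le c|J|^a.\tag{2}$$

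**Assumption 3.** (Overlap) *For $|k-l|=1$ and all measurable $A$: $\ F_k(A)\le cF_l(A)^\gamma$.*

The case $\gamma=1$ is that of bounded likelihood ratios. From now on
$$\beta=\frac a{1+a},\qquad r=\Big\lfloor\frac{K-1}2\Big\rfloor,$$
and $C$ denotes positive constants depending only on $(K,a,\gamma,c)$.

**Remark 2.1.** (Noise implies overlap) For $a>0$ and $t>0$, splitting according to whether $\zeta_k\le t$ gives $F_k(A)\le2ct^a+F_{k+1}(A)/t$. The same holds with the two classes exchanged. Optimizing in $t$ yields Assumption 3 with $\gamma=\beta$ and constant $2c+1$. So we may always take $\gamma\ge\beta$, and $\gamma=\beta$ adds nothing to the noise condition.

## 3 Assessing ranking performance

Let $X_k\sim F_k$ be independent. We define $\mathrm{VUS}(s)$ as the probability that $s(X_1)<\dots<s(X_K)$ when ties are broken uniformly at random. For $K=3$ this is the volume under the ROC surface [Scu96]. The quantity $\mathrm{AUC}_k(s)$ is defined in the same way from $(X_k,X_{k+1})$. The deficits are
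$$D(s)=\sup_{s'}\mathrm{VUS}(s')-\mathrm{VUS}(s),\qquad D_k(s)=\sup_{s'}\mathrm{AUC}_k(s')-\mathrm{AUC}_k(s).$$
Put $\ell_s(x,x')=\mathbb I\{s(x)>s(x')\}+\frac12\mathbb I\{s(x)=s(x')\}$, and let
$$I(s)=\{(x,x'):\ \eta(x)<\eta(x'),\ s(x)\ge s(x')\}$$
be the set of inverted pairs. Under Assumption 1, grouping $(x,x')$ with $(x',x)$ in the definition of the AUC gives the usual formula
$$D_k(s)=\int_{I(s)}w_{k,k+1}\,\ell_s\,d\mu^2=4\int_{I(s)}\big(\zeta_k(x')-\zeta_k(x)\big)\,\ell_s\,d\mu_k^2.\tag{3}$$

The first inequality below extends [CRV13, Theorem 41] from three classes to any number.

**Proposition 3.1.** (Deficit of VUS) *Under Assumption 1, for every scoring function $s$,*
$$D(s)\le\sum_kD_k(s)\le K^2\int_{I(s)}\big(\eta(x')-\eta(x)\big)\,d\mu^2\le2K^2\|s-\eta\|_\mu .$$

We also need to pass from ranking to estimation. Let $(X_i,W_i)_{i\le N}$ be i.i.d., with $X_i\sim\mu_k$ and $W_i$ Bernoulli with parameter $\zeta_k(X_i)$ given $X_i$. As in [NA13], the *isotonic calibration* of $s_k$ is $\hat\zeta_k=\hat h\circ s_k$, where $\hat h$ minimizes $\sum_i(W_i-h(s_k(X_i)))^2$ over nondecreasing $h:\mathbb R\to[0,1]$. Working directly in $L_1$ gives the exponent $1/2$ in place of $1/4$.

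**Proposition 3.2.** (Calibration) *Under Assumption 1, if $D_k(s_k)\le\varepsilon$, then $\mathbb E\|\hat\zeta_k-\zeta_k\|_{\mu_k}\le3\sqrt\varepsilon+C_0N^{-1/3}$, where $C_0$ is universal.*

## 4 Aggregating bipartite ranking rules

### 4.1 The aggregation procedure

Adding the calibrated scores is enough for consistency. The optimal rate requires two further devices.

First, $s_k$ is unreliable where classes $k$ and $k+1$ are both rare, so we must decide on which side of the ranking a point lies. A *half-line* is a set $(t,\infty)$, $[t,\infty)$, $\mathbb R$ or $\emptyset$. Given half-lines $J_{i,k}$ for $i\le3$ and $k<K$, let $n_i(x)=\#\{k:s_k(x)\in J_{i,k}\}$ and define the *vote set*
$$T=\{n_1\ge1\}\cap\big(\{n_2=K-1\}\cup\{n_3>r\}\big).\tag{4}$$
Points of $T$ are treated as lying on the upper side.

Second, a calibration error near a jump of $\zeta_k$ can move a point a long way. We therefore confine each point to a window around a preliminary rank.

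> **Calibrated aggregation**
>
> **Input.** Scoring functions $s_1,\dots,s_{K-1}$, and independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each made of $N$ i.i.d. draws from $F_1\otimes\dots\otimes F_K$.
>
> **1. Calibration.** For each $k$ and each tuple of $\mathcal D_1$, toss a fair coin $W\in\{0,1\}$ and keep coordinate $k+W$. Compute $\hat\zeta_k$ from these data, and put $S_0=\sum_k\hat\zeta_k$ and $\hat\Phi_k=\hat\zeta_k/(1-\hat\zeta_k)\in[0,\infty]$.
>
> **2. Regression.** Let $\mathcal T$ be the family of vote sets in which each $J_{i,k}$ is empty or equals $[s_k(x),\infty)$ for a point $x$ of $\mathcal D_1$. For $T\in\mathcal T$ and $B\in\{1,\dots,N\}$, put $\hat\eta_{T,B}=\sum_kk\hat q_k/\sum_k\hat q_k$, where
> $$\hat q_k=\prod_{l<k}\min(\hat\Phi_l,B)\ \text{ off }T,\qquad \hat q_k=\prod_{k\le l<K}\min(1/\hat\Phi_l,B)\ \text{ on }T.$$
>
> **3. Confinement.** Let $v_T=\arctan s_1$ off $T$ and $v_T=\pi+\arctan s_{K-1}$ on $T$. Let $\hat\mu$ be the empirical measure of the $KN$ points of $\mathcal D_2$, and $V(x)=\hat\mu(v_T\le v_T(x))$. Let $Q^0$ be the quantile function of $\hat\eta_{T,B}$ under $\hat\mu$, set equal to $1$ on $(-\infty,0]$ and to $K$ on $[1,\infty)$, and put $Q(u)=Q^0(u)+u/N$. For $1/d\in\{1,\dots,N\}$, let $S_{T,B,d}(x)$ be the projection of $\hat\eta_{T,B}(x)$ onto $[Q(V(x)-d),\,Q(V(x)+d)]$.
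>
> **4. Selection.** Among $S_0$ and the $S_{T,B,d}$, output a function $\hat s$ that maximizes the empirical VUS, averaged over the $N$ tuples of $\mathcal D_3$.

Note that $S_{T,B,1}=\hat\eta_{T,B}$. The output depends on $x$ only through $(s_1(x),\dots,s_{K-1}(x))$. The procedure does not use $a$, $\gamma$ or $c$, and for fixed $K$ it runs in time polynomial in $N$.

### 4.2 Main result

For $a\in[0,1)$ and $\gamma\in(0,1]$ with $\gamma\ge\beta$, define
$$\theta=\min\Big\{\gamma^r,\ \frac{1+2a}{2+2a}\Big\}\quad\text{if }a>0,\qquad\qquad\theta=\frac{\gamma^r}{1+\gamma^r}\quad\text{if }a=0 .$$

**Theorem 4.1.** *Let $K\ge3$ and suppose that Assumption 1 holds.*

*(i) (Consistency) Let $s_{k,n}$ be possibly random inputs, independent of the aggregation data, with $D_k(s_{k,n})\to0$ in probability for each $k$. If $N=N_n\to\infty$, then $\mathbb ED(\hat s)\to0$. The same is true of $S_0$.*

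*(ii) (Rate) Suppose also that Assumptions 2 and 3 hold. For all $N\ge1$, all $\varepsilon\in(0,1]$ and all inputs with $\max_kD_k(s_k)\le\varepsilon$,*
$$\mathbb ED(\hat s)\le C\,(\varepsilon+N^{-2/3})^{\theta}.$$

By Remark 2.1, part (ii) with $\gamma=\beta$ needs no hypothesis on the distribution beyond those used in [CRV13]. With bounded ratios, the exponent $1/2$ obtained without any noise condition already exceeds $a/(1+a)$ for every $a<1$.

**Example 4.1.** Let $F_k=\mathcal N(m_k,1)$ with $m_1<\dots<m_K$. The ratios have moments of all orders, so Hölder's inequality gives Assumption 3 for every $\gamma<1$. Each $\zeta_k$ has a bounded density, which gives Assumption 2 for every $a<1$. The theorem therefore yields every exponent below $3/4$.

## 5 Limits of pairwise aggregation

The exponent $\theta$ cannot be improved, even by an aggregator that knows the distribution.

**Theorem 5.1.** (Optimality) *Fix $K\ge3$ and $(a,\gamma)$ as above. There are $c\ge1$ and $\kappa>0$ with the following property. For every $\varepsilon\in(0,1]$ there exist a distribution satisfying Assumptions 1–3 and inputs with $\max_kD_k(s_k)\le\varepsilon$ such that every scoring function of the form $s=G(s_1,\dots,s_{K-1})$ has $D(s)\ge\kappa\varepsilon^\theta$. If $a>0$, all likelihood ratios of this distribution induce the same strict order.*

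Call a rule *label-free* if its output is determined by the inputs and by the law $\nu$ of $X$. An example is a Kendall median over a fixed class $\mathcal S_1$, that is, a selected minimizer of $s\mapsto\sum_k\int|\ell_s-\ell_{s_k}|\,d\nu^2$ over $\mathcal S_1$. The next result shows that Theorem 4.1 holds for no such rule.

**Proposition 5.2.** (Label-free rules) *Let $\gamma=1$, $K\ge3$ and $a\in[0,1)$.*

*(i) There are $c\ge1$ and $\kappa>0$ such that, for every label-free rule and every $\varepsilon\in(0,1]$, some distribution satisfying Assumptions 1–3 and some inputs with $\max_kD_k(s_k)\le\varepsilon$ lead to an output with $D(s)\ge\kappa\varepsilon^{2a/(1+2a)}$. For $a=0$ the inputs can be taken with $D_k(s_k)=0$.*

*(ii) Let $K=3$, let Assumptions 1–3 hold, and let $s_1,s_2\in\mathcal S_1$ satisfy $\max_kD_k(s_k)\le\varepsilon$. Then every Kendall median has $D(s)\le C\varepsilon^{2a/(1+2a)}$.*

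For three classes and bounded ratios, the exact exponent of the Kendall median is thus the middle term of
$$\frac a{1+a}<\frac{2a}{1+2a}<\frac{1+2a}{2+2a}\qquad(0<a<1).$$

## 6 Conclusion

For equivalent class distributions, consecutive-pair aggregation can be made consistent whenever an optimal ranking exists, and its best transfer exponent is $\theta$. This requires a labeled sample at the aggregation stage. Optimality is established for the dependence on $\varepsilon$, and the optimal order is reached once $N\ge\varepsilon^{-3/2}$. We do not claim that this sample size, or the cost of the search over $\mathcal T$, is the smallest possible.

## Appendix - Technical Proofs

### Proof of Proposition 3.1

Attach an independent uniform mark to each point and use it to break the ties of both $\eta$ and $s$. For a tuple $x_1,\dots,x_K$ sorted by $\eta$ and a permutation $\pi$, put $P(\pi)=\prod_kf_k(x_{\pi(k)})$. Let $\sigma$ list the indices by increasing $s$. Then $\mathrm{VUS}(s)$ is the integral of $P(\sigma)$ over sorted tuples, and $\mathrm{VUS}(\eta)$ is that of $P(\mathrm{id})$.

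Turn $\sigma$ into the identity by bubble sort. A step exchanges two entries $\pi(k)>\pi(k+1)$ and increases $P$ by
$$w_{k,k+1}(x_{\pi(k+1)},x_{\pi(k)})\prod_{l\ne k,k+1}f_l(x_{\pi(l)})\ge0 .$$
Hence $\eta$ maximizes the VUS. Each exchanged pair is misordered by $s$, and no permutation is visited twice. So $P(\mathrm{id})-P(\sigma)$ is at most the sum of these terms over all $(\pi,k)$ for which $\pi(k)>\pi(k+1)$ and $s$ misorders that pair.

Summing over $\pi$ turns the integral over sorted tuples into an integral over all tuples. The factors $f_l$ integrate to one, and (3) gives $D(s)\le\sum_kD_k(s)$. The second inequality follows from (1). For the third, on $I(s)$ we have
$$\eta(x')-\eta(x)\le|s-\eta|(x)+|s-\eta|(x').\tag{5}$$
∎

### A lemma on thresholds

Suppose that $D_k(s_k)\le\varepsilon$. By (3), for every $g>0$,
$$\mu_k^2\{(x,x'):\ s_k(x)\ge s_k(x'),\ \zeta_k(x')-\zeta_k(x)\ge g\}\le\varepsilon/(2g).\tag{6}$$
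Let $t_k$ be a median of $s_k$ under $\mu_k$.

**Lemma 1.** *For measurable $H,H'$, put $\rho=\mu_k^2\{(x,x')\in H\times H':s_k(x)\ge s_k(x')\}$.*

*(i) For $u>0$, the half-line $J=\{t:\mu_k(H\cap\{s_k\ge t\})\le u\}$ satisfies $\mu_k(H\cap\{s_k\in J\})\le u$ and $\mu_k(H'\cap\{s_k\notin J\})\le\rho/u$.*

*(ii) If $\mu_k(H)\ge3/4$, then $\mu_k(H'\cap\{s_k\le t_k\})\le4\rho$. If $\mu_k(H')\ge3/4$, then $\mu_k(H\cap\{s_k\ge t_k\})\le4\rho$.*

*Proof.* For every $t$ we have $\mu_k(H\cap\{s_k\ge t\})\,\mu_k(H'\cap\{s_k\le t\})\le\rho$. For (i), take monotone limits over $t\in J$ and over $t\notin J$. For (ii), take $t=t_k$. ∎

### Proof of Proposition 3.2

We may assume $\varepsilon>0$.

*Approximation.* For $z\in[0,1]$, apply Lemma 1(i) with $H=\{\zeta_k\le z\}$, $H'=\{\zeta_k>z\}$ and $u=\sqrt\varepsilon$, obtaining $J_z$ and $\rho_z$. By (3), $\int_0^1\rho_z\,dz\le\varepsilon/2$. The function $h(t)=\int_0^1\mathbb I\{t\in J_z\}\,dz$ is nondecreasing, and
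$$\|h\circ s_k-\zeta_k\|_{\mu_k}\le\int_0^1\big(\sqrt\varepsilon+\rho_z/\sqrt\varepsilon\big)\,dz\le\tfrac32\sqrt\varepsilon.\tag{7}$$

*Coupling.* Write $W_i=\mathbb I\{\xi_i\le\zeta_k(X_i)\}$ with independent uniform $\xi_i$. Put $h_i=h(s_k(X_i))$ and $W'_i=\mathbb I\{\xi_i\le h_i\}$. Condition on the $X_i$ and index them by increasing score. The isotonic fit of a vector $y$ is
$$\Pi(y)_i=\min_{q\ge i}\max_{p\le i}\bar y_{p:q}=\max_{p\le i}\min_{q\ge i}\bar y_{p:q},$$
where $\bar y_{p:q}$ is the mean of $y_p,\dots,y_q$, and $p$ and $q$ range over the first and last indices, respectively, of blocks of tied scores. The map $\Pi$ preserves the coordinatewise order and the sum of the coordinates [RWD88, Chapter 1]. Comparing with the fits of $W\vee W'$ and $W\wedge W'$, as in [CT80], gives $\sum_i|\Pi(W)_i-\Pi(W')_i|\le\sum_i|W_i-W'_i|$. By (7), the right side has unconditional mean at most $\frac32N\sqrt\varepsilon$.

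*The monotone model.* This step is classical; see [Zha02]. Let $n=\lceil N^{2/3}\rceil$ and $e_i=W_i'-h_i$. For $i+n\le N$, take for $q$ the end of the block containing $i+n$. Then
$$\Pi(W')_i-h_i\le h_{i+n}-h_i+\max_{p\le i}|\bar e_{p:q}|.$$
All these means have at least $n$ terms. Doob's $L_2$ inequality on dyadic ranges of lengths bounds the expected maximum by $\sum_{j\ge0}2\sqrt{2^{j+1}n}/(2^jn)\le10/\sqrt n$. The differences $h_{i+n}-h_i$ sum to at most $n$, and the last $n$ indices contribute at most $n$. Negative parts are symmetric. Hence $N^{-1}\sum_i\mathbb E|\Pi(W')_i-h_i|\le4n/N+20/\sqrt n$.

*Passage to $\mu_k$.* We have $|\hat h-h|=\int_0^1\mathbb I_{\{\hat h>z\}\Delta\{h>z\}}\,dz$, and each symmetric difference is an interval. So the empirical mean and the $\mu_k$-mean of $|\hat h-h|\circ s_k$ differ by at most the largest empirical deviation over intervals. This has expectation $O(N^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Adding these bounds and (7) gives the result. ∎

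### Proof of Theorem 4.1

There are at most $1+N^2(KN+1)^{3(K-1)}$ candidates $S$, all independent of $\mathcal D_3$. Hoeffding's maximal inequality gives
$$\mathbb ED(\hat s)\le\mathbb E\min_SD(S)+C_K\sqrt{\log(2N)/N}.\tag{8}$$

**Part (i).** Put $Z=\sum_k\zeta_k$. By Proposition 3.1, (3) and the argument of (5),
$$D(S_0)\le K^2\int_{I(S_0)}\big(Z(x')-Z(x)\big)\,d\mu^2\le2K^2\sum_k\|\hat\zeta_k-\zeta_k\|_\mu .$$
For every $\lambda>0$, $\|\hat\zeta_k-\zeta_k\|_\mu\le\lambda\|\hat\zeta_k-\zeta_k\|_{\mu_k}+\mu(d\mu/d\mu_k>\lambda)$. Apply Proposition 3.2 conditionally on the inputs, let $n\to\infty$, and then let $\lambda\to\infty$. This gives $\mathbb ED(S_0)\to0$, and (8) concludes.

**Part (ii).** Iterating Assumption 3 gives
$$\mu_l(A)\le C\mu_k(A)^{\gamma^{|k-l|}},\qquad\mu(A)\le C\mu_k(A)^{\gamma^{K-2}}.\tag{9}$$

Next, let $T^0$ be any deterministic vote set. Replace each $J_{i,k}$ by the closed half-line starting at the least value of $s_k$ on $\mathcal D_1$ that lies in $J_{i,k}$, or by $\emptyset$ if there is none. By exchangeability within each class, the score of a fresh point falls in the removed part with probability at most $1/(N+1)$. We obtain $T\in\mathcal T$ with
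$$\mathbb E\mu(T\Delta T^0)\le3K/N.\tag{10}$$

The points placed on the wrong side by $T$ form the set
$$E(T,B)=\{x\notin T:\max_k\Phi_k(x)>B\}\cup\{x\in T:\min_k\Phi_k(x)<1/B\}.$$

**Lemma 2.** $\ \|\hat\eta_{T,B}-\eta\|_\mu\le C_{K,B}\sum_k\|\hat\zeta_k-\zeta_k\|_{\mu_k}+K\mu(E(T,B))$.

*Proof.* Let $x\notin T\cup E(T,B)$ and $q_k=f_k/f_1=\prod_{l<k}\Phi_l$. Then $f_1\ge B^{1-K}$. The map $z\mapsto\min(z/(1-z),B)$ is $(1+B)^2$-Lipschitz on $[0,1]$, so telescoping the products gives
$$|\hat q_k-q_k|\le(1+B)^2\sum_{l<k}B^{k-1-l}q_l\,|\hat\zeta_l-\zeta_l|\le C_{K,B}\sum_lf_l\,|\hat\zeta_l-\zeta_l| .$$
Moreover $\hat\eta_{T,B}-\eta=\sum_k(k-\eta)(\hat q_k-q_k)/\sum_k\hat q_k$, and the denominator is at least one. On $T\setminus E(T,B)$, the same argument with $q_k=f_k/f_K$ gives the weights $f_{l+1}$. Integrate, and bound the error by $K$ on $E(T,B)$. ∎

**Lemma 3.** *Let $m=\varepsilon^{\gamma^r/(1+\gamma^r)}$. There are an integer $B\le C$ and a vote set $T^0$ with $\mu(E(T^0,B))\le Cm$.*

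*Proof.* By Markov's inequality, $F_k(\Phi_k>b)\le1/b$ and $F_{k+1}(\Phi_k<1/b)\le1/b$. By Assumption 3 we can fix an integer $b\le C$ such that $F_j(\Phi_k\notin[1/b,b])\le1/4$ for all $j,k$. Put $B=2b$.

No point has both $\Phi_k>b$ and $\Phi_l<1/b$. Otherwise every point, being above or below it in the order of $\eta$, would satisfy one of these two inequalities, and $\mathcal X$ would have mass at most $1/2$.

The values of $\zeta_k$ on $\{\Phi_k\le b\}$ and on $\{\Phi_k>B\}$ are at least $1/C$ apart. So are its values on $\{\Phi_k<1/B\}$ and on $\{\Phi_k\ge1/b\}$. By (6) and Lemma 1, there are half-lines $J_{1,k}$, $J_{2,k}$ and $J_{3,k}=(t_k,\infty)$ with
$$\begin{aligned}
\mu_k(\Phi_k>B,\ s_k\notin J_{1,k})&\le Cm,&\mu_k(\Phi_k\le b,\ s_k\in J_{1,k})&\le C\varepsilon/m,\\
\mu_k(\Phi_k<1/B,\ s_k\in J_{2,k})&\le Cm,&\mu_k(\Phi_k\ge1/b,\ s_k\notin J_{2,k})&\le C\varepsilon/m,\\
\mu_k(\Phi_k>B,\ s_k\notin J_{3,k})&\le C\varepsilon,&\mu_k(\Phi_k<1/B,\ s_k\in J_{3,k})&\le C\varepsilon .
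\end{aligned}$$
Let $T^0$ be the corresponding vote set. Note that $(\varepsilon/m)^{\gamma^r}=m$ and $\varepsilon^{\gamma^r}\le m$.

Fix a nonempty set of indices $\Lambda$, and consider the cell where $\{k:\Phi_k>B\}=\Lambda$. There all ratios are at least $1/b$, so $\mu(A)\le CF_K(A)$ for subsets $A$ of the cell. Also $F_{l+1}(A)\le BF_l(A)$ for $l\notin\Lambda$, and $F_{l+1}(A)\le cF_l(A)^\gamma$ for $l\in\Lambda$. Therefore
$$\mu(A)\le C\mu_k(A)^{\gamma^{j(k)}},\qquad j(k)=\#\{l\in\Lambda:l>k\}.$$
Consequently, each of the following holds on the cell outside a set of $\mu$-mass at most $Cm$.

- $n_1\ge1$. Use $k=\max\Lambda$, for which $j(k)=0$.
- If $|\Lambda|\le r$, then $n_2=K-1$. Here $j(k)\le r$ for every $k$.
- If $|\Lambda|>r$, then $n_3>r$. Use the $r+1$ largest elements of $\Lambda$, for which $j(k)\le r$.

So the cell lies in $T^0$ up to mass $Cm$.

On a cell where $\{k:\Phi_k<1/B\}=\Lambda\ne\emptyset$, all ratios are at most $b$, and the same transfer holds with $j(k)=\#\{l\in\Lambda:l<k\}$. Outside mass $Cm$ we get $n_2<K-1$, together with $n_1=0$ if $|\Lambda|\le r$, or $n_3\le K-1-(r+1)\le r$ if $|\Lambda|>r$. In both cases the point is outside $T^0$. Summing over the cells proves the lemma. ∎

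If $a>0$, then $\eta$ has no atom under $\mu$, by (2). Hence $U(x)=\mu(\eta\le\eta(x))$ is uniform on $[0,1]$ under $\mu$.

**Lemma 4.** *Let $a>0$. There are an integer $B\le C$ and, depending on $\mathcal D_1$, a set $T\in\mathcal T$ and a set $G\supset E(T,B)$, such that $\mathbb E\mu(G)\le C(\varepsilon^{\gamma^r}+1/N)$ and, for all $t>0$,*
$$\Psi(t):=\mu^2\{U(x')-U(x)>t,\ v_T(x)\ge v_T(x')\}\le2\mu(G)+C\varepsilon t^{-1/a}.$$

*Proof.* Put $\tau=1/(4K)$, $L=\{U\le\tau\}$, $R=\{U\ge1-\tau\}$ and $M=\mathcal X\setminus(L\cup R)$. For $x\in L\cup M$, (2) and (9) give $c(1-\zeta_k(x))^a\ge\mu_k(R)\ge1/C$. So there is an integer $B\le C$ with $\Phi_k\le B$ on $L\cup M$ and, symmetrically, $\Phi_k\ge1/B$ on $M\cup R$, for all $k$. It follows that
$$\mu\le C\mu_1\text{ on }L\cup M,\qquad\mu\le C\mu_{K-1}\text{ on }M\cup R,\qquad\mu\le C\mu_k\text{ on }M\text{ for all }k.\tag{11}$$

Applying (2) and (9) to $\{\tau<U\le2\tau\}$ shows that the values of $\zeta_k$ on $L$ and on $\{U>2\tau\}$ are at least $1/C$ apart. Also $\mu_k(U>2\tau)\ge3/4$. By (6) and Lemma 1(ii), $\mu_k(L\cap\{s_k>t_k\})\le C\varepsilon$. Symmetrically, $\mu_k(R\cap\{s_k\le t_k\})\le C\varepsilon$.

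Let $T^0$ be the set where $s_k>t_k$ for more than $r$ indices. It is a vote set, with $J_{1,k}=\mathbb R$ and $J_{2,k}=\emptyset$. Since $K-1\le2r+1$, a point of $T^0$ has $s_k>t_k$ for one of the first $r+1$ indices. A point outside $T^0$ has $s_k\le t_k$ for one of the last $r+1$. By (11) and (9),
$$\mu(L\cap T^0)+\mu(R\setminus T^0)\le C\varepsilon^{\gamma^r}.$$
Take $T$ from (10) and $G=(L\cap T)\cup(R\setminus T)$. Then $G\supset E(T,B)$, and $\mathbb E\mu(G)$ is bounded as stated.

Consider a pair counted by $\Psi(t)$ with $x,x'\notin G$. There are three cases.

- Both points are outside $T$. They lie in $L\cup M$, and $s_1(x)\ge s_1(x')$.
- Both are in $T$. They lie in $M\cup R$, and $s_{K-1}(x)\ge s_{K-1}(x')$.
- $x\in T$ and $x'\notin T$. Then $x\notin L$ and $x'\notin R$, so both lie in $M$. Membership in (4) is nondecreasing in each score, so $s_k(x)>s_k(x')$ for some $k$.

In each case there is $k$ such that $s_k(x)\ge s_k(x')$ and $\mu\le C\mu_k$ on $\{U(x)\le U\le U(x')\}$. By (2), $\zeta_k(x')-\zeta_k(x)\ge t^{1/a}/C$. Now (6) and (11) bound the $\mu^2$-measure of these pairs by $C\varepsilon t^{-1/a}$. ∎

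We now finish the proof of (ii). Put $\bar\varepsilon=\varepsilon+N^{-2/3}$. Since $D\le1$, we may assume that $\bar\varepsilon\le1$ and $N\ge B$. Since $\theta<3/4$, the last term of (8) is at most $C\bar\varepsilon^\theta$. It remains to exhibit one good candidate.

*Case $a=0$.* Take $B$ from Lemma 3 and $T$ from (10). By Propositions 3.1 and 3.2 and Lemma 2,
$$\mathbb ED(S_{T,B,1})\le C\big(\sqrt{\bar\varepsilon}+\varepsilon^\theta+1/N\big)\le C\bar\varepsilon^\theta,$$
because $\theta\le1/2$.

*Case $a>0$.* Take $T$ and $B$ from Lemma 4, and let $S=S_{T,B,d}$. Put $V^0(x)=\mu(v_T\le v_T(x))$, $\omega=\sup|V-V^0|$ and $e=|V-U|$. The DKW inequality, applied in each class, gives $\mathbb E\omega\le CN^{-1/2}$. For every $x$,
$$V^0(x)-U(x)\le t+\mu\{x':U(x')>U(x)+t,\ v_T(x')\le v_T(x)\},$$
and a symmetric bound holds for $U-V^0$. Hence $\int(|V^0-U|-t)_+\,d\mu\le2\Psi(t)$, and
$$\int_{\{e>d\}}e\,d\mu\le2\int(e-d/2)_+\,d\mu\le4\Psi(d/2)+2\omega.\tag{12}$$

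Let $(x,x')\in I(S)$. As $Q$ is strictly increasing, $S(x)\ge S(x')$ forces $V(x')-V(x)\le2d$. Thus
$$0\le U(x')-U(x)\le2d+e(x)+e(x').$$
If $\max(e(x),e(x'))>d$, this difference is at most $4\max(e(x),e(x'))$. Since $U$ is uniform, such pairs have measure at most $8\int_{\{e>d\}}e\,d\mu$.

For the remaining pairs the difference is at most $4d$. At a point where $e\le d$, the projection interval contains $Q(U)$, so $S$ lies between $\hat\eta_{T,B}$ and $Q(U)$. There,
$$|S-\eta|\le\Gamma:=|\hat\eta_{T,B}-\eta|+|Q(U)-\eta| .$$
By (5), these pairs contribute at most $8d\|\Gamma\|_\mu$ to the integral in Proposition 3.1.

Let $Q^*$ be the quantile function of $\eta$ under $\mu$, so that $\eta=Q^*(U)$ almost everywhere. The $L_1$ distance between quantile functions is the Wasserstein distance $W_1$, which is also the $L_1$ distance between distribution functions. The laws of $\hat\eta_{T,B}\in[1,K]$ under $\hat\mu$ and under $\mu$ are therefore at expected distance at most $CN^{-1/2}$. By the triangle inequality for $W_1$,
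$$\mathbb E\|Q(U)-\eta\|_\mu=\mathbb E\int_0^1|Q-Q^*|\le\frac1N+\frac C{\sqrt N}+\mathbb E\|\hat\eta_{T,B}-\eta\|_\mu .$$
Combining this with (12), Lemmas 2 and 4 and Proposition 3.2 gives
$$\mathbb ED(S)\le C\big(d\sqrt{\bar\varepsilon}+\varepsilon d^{-1/a}+\varepsilon^{\gamma^r}+N^{-1/2}\big).$$
Choose $1/d=\lceil\bar\varepsilon^{-\beta/2}\rceil\le N$. The first two terms are then at most $C\bar\varepsilon^{(1+\beta)/2}$, and $(1+\beta)/2=(1+2a)/(2+2a)$. ∎

### Proof of Theorem 5.1

In both constructions $\mathcal X$ is an interval and every $\Phi_k$ is nondecreasing. We write $\asymp$ for equality up to factors depending only on $(K,a,\gamma)$, and here $C$ depends only on these parameters. We use two observations.

First, for $x_1<\dots<x_K$, in the notation of the proof of Proposition 3.1,
$$P(\pi)=\prod_kf_1(x_k)\prod_{j<K}\ \prod_{k>j}\Phi_j(x_{\pi(k)}).$$
For each $j$, the inner product is largest at the identity. If $\pi$ lists $l+1$ before $l$, then $\{\pi(k):k>l\}\ne\{l+1,\dots,K\}$, and so $P(\pi)\le P(\mathrm{id})\,\Phi_l(x_l)/\Phi_l(x_{l+1})$. Therefore, for each $l$,
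$$D(s)\ge\frac12\int_{x_1<\dots<x_K}\mathbb I\{s(x_l)\ge s(x_{l+1})\}\Big(1-\frac{\Phi_l(x_l)}{\Phi_l(x_{l+1})}\Big)\prod_kF_k(dx_k).\tag{13}$$

Second, suppose that on an interval $J$ the Lebesgue density of $\mu_k$ is at most $p$ and $\zeta_k'\ge\lambda>0$. Then, for all $t$,
$$\int_J|\zeta_k-t|^{-a}\,d\mu_k\le Cp\,|J|\,(\lambda|J|)^{-a}.\tag{14}$$

**Confusing the two ends.** Let $\mathcal X=[0,3)$, $A=[0,1)$, $M=[1,2)$ and $A'=[2,3)$. Put $\lambda=1$ if $a>0$ and $\lambda=0$ if $a=0$. For $m\in(0,1]$, set $m_1=m$, $m_{k+1}=m_k^{1/\gamma}/2$ for $k\le r$, and $m_k=m_{r+1}$ for $k>r+1$. Let $F_k$ have Lebesgue density proportional to
$$e^{\lambda kx}\big(m_k\mathbb I_A+\mathbb I_M+m_{K+1-k}\mathbb I_{A'}\big).$$
The normalizing constants are $\asymp1$. Each $\Phi_k$ is nondecreasing, and strictly increasing if $a>0$. It jumps by a factor of at least $2$ at the point $1$ when $k\le r$, and at the point $2$ when $k\ge K-r$. It has no other jumps.

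Assumption 3 holds on each of the three pieces, because $m_{k+1}\le m_k\le2m_{k+1}^\gamma$, and hence on $\mathcal X$. For $a>0$ and $k\le r$, on $A$ the density of $\mu_k$ is $\asymp m_k$ and $\zeta_k'\asymp m_k^{1/\gamma-1}$. The bound (14) is then $Cm_k^{1-a(1/\gamma-1)}\le C$, since $\gamma\ge\beta$. The piece $A'$ with $k\ge K-r$ is symmetric, and in all other cases $\zeta_k'\asymp1$. So Assumption 2 holds uniformly in $m$.

Take $s_k(x)=x-2\,\mathbb I_{A'}(x)$ for $k\le r$, and $s_k(x)=x+2\,\mathbb I_A(x)$ for $k>r$. For $k\le r$, we have $I(s_k)\subset(A\cup M)\times A'$ and $\mu_k(A')\asymp m_{r+1}$, and $\Phi_k$ has no jump at $2$. So (3) gives $D_k(s_k)\le Cm_{r+1}(m+\lambda)$. For $k>r$ the same bound holds, with $A$ and $A'$ exchanged.

Every function $s$ of the inputs satisfies $s(x)=s(x+2)$ for $x\in A$. Thus, for $x\in A$ and $y\in[4/3,5/3]$, either $s(x)\ge s(y)$ or $s(y)\ge s(x+2)$. Add (13) for $l=1$ and for $l=K-1$, keeping the other $K-2$ points in $M$. This gives $D(s)\ge m/C$.

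Since $m_{r+1}\asymp m^{1/\gamma^r}$, we may take for $m$ a small multiple of $\varepsilon^{\gamma^r}$ if $a>0$, and of $\varepsilon^{\gamma^r/(1+\gamma^r)}$ if $a=0$.

**Confusing two nearby jumps.** It remains to obtain the exponent $(1+\beta)/2$ for $a>0$. Let $X$ be uniform on $[-1,1]$, with
$$\mathbb P(Y=k\mid X=x)\propto\exp\sum_{l<k}g_l(x),\tag{15}$$
where the $g_l$ are nondecreasing and $|g_l|\le2$. All class densities are $\asymp1$, and $\Phi_l$ is a constant multiple of $e^{g_l}$. So Assumptions 1 and 3 hold.

For $\delta\le1/16$, put $w=\delta^\beta/2$ and $\lambda=\delta^{1-2\beta}$. Let $g$ be continuous and odd, with slope $\lambda$ on $[-w,w]$ and slope $1$ elsewhere. Take
$$g_1=g+\mathbb I\{x\ge-w/2\},\qquad g_2=g+\mathbb I\{x\ge w/2\},\qquad g_l=g\quad(l>2).$$
Since $w(\lambda w)^{-a}\asymp1$, (14) gives Assumption 2 uniformly in $\delta$.

Let $A=[-w/2-\delta,-w/2)$, $M=[-w/2,w/2)$ and $A'=[w/2,w/2+\delta)$. Take $s_2(x)=x+(w+\delta)\mathbb I_A(x)$, and $s_k(x)=x-(w+\delta)\mathbb I_{A'}(x)$ for $k\ne2$. Apart from those in $A\times A'$, the pairs of $I(s_k)$ have measure $O(\delta w)$, lie in $[-w,w]^2$, and do not straddle a jump of $g_k$. Hence
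$$D_k(s_k)\le C(\delta^2+\delta\lambda w^2)\le C\delta^2 .$$

Every function $s$ of the inputs satisfies $s(x)=s(x+w+\delta)$ on $A$. For $x\in A$ and $y\in M$, either $s(x)\ge s(y)$ or $s(y)\ge s(x+w+\delta)$. Add (13) for $l=1$ and $l=2$, keeping the other points outside $[-1/2,1/2]$. This gives $D(s)\ge\delta w/C\asymp\delta^{1+\beta}$. Take for $\delta$ a small multiple of $\sqrt\varepsilon$. ∎

### Proof of Proposition 5.2

(i) Use model (15), with $w$, $\lambda$ and $g$ as above if $a>0$, and with $w=1/2$ and $\lambda=0$ if $a=0$. Let $\iota(x)=-x$ on $[-w,w]$ and $\iota(x)=x$ elsewhere. Take the inputs $s_1(x)=x$ and $s_k=\iota$ for $k\ge2$. Consider two distributions.

- Under $P$, $g_1=g+\mathbb I\{x\ge0\}$ and the other $g_l$ equal $g$.
- $P'$ is the law of $(\iota(X),Y)$ when $g_2=g+\mathbb I\{x\ge0\}$ and the other $g_l$ equal $g$.

Both satisfy Assumptions 1–3 as before, and under both $\max_kD_k(s_k)\le C\lambda w^3$. They have the same marginal, so a label-free rule returns the same $s$ for both.

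For $-w\le x<0<y\le w$, either $s(x)\ge s(y)$ or $s(y)\ge s(x)$. Apply (13) to $s$ under $P$ with $l=1$, and to $s\circ\iota$ in the second model with $l=2$. The two VUS deficits add up to at least $w^2/C$. This settles the case $a=0$. For $a>0$, we have $\lambda w^3\asymp\delta^{1+\beta}$ and $w^2\asymp\delta^{2\beta}$, and $2\beta/(1+\beta)=2a/(1+2a)$.

(ii) We may assume $a>0$. Comparing a median $s$ with the competitor $s_1$ gives
$$\int\big(|\ell_s-\ell_{s_1}|+|\ell_s-\ell_{s_2}|\big)\,d\nu^2\le\int|\ell_{s_1}-\ell_{s_2}|\,d\nu^2.$$
So $\ell_s$ lies between $\ell_{s_1}$ and $\ell_{s_2}$ almost everywhere, and $D_l(s)\le D_l(s_1)+D_l(s_2)$ for $l=1,2$. Since $\gamma=1$, (3) gives
$$D_l(s_k)\le C\int_0^1\mu_k^2\{(x,x')\in I(s_k):\ \zeta_l(x)\le u<\zeta_l(x')\}\,du .$$
Fix $u$ for which this set is nonempty, and put $z=\sup\{\zeta_k(x):\zeta_l(x)\le u\}$. By Assumption 1, every pair in the set has $\zeta_k(x)\le z\le\zeta_k(x')$. By (2), the pairs with $\zeta_k(x')-\zeta_k(x)\le t$ have measure at most $c^2t^{2a}$. By (6), the others have measure at most $\varepsilon/(2t)$. Take $t=\varepsilon^{1/(1+2a)}$ and apply Proposition 3.1. ∎
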